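\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Dn}{D\left(U_{n}\Vert V_{n}\right)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Interlacing Bounds on the Information Divergence\\ for Multivariate Hypergeometric Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare $n$ draws without replacement and $n$ draws with replacement from an urn of $N$ colored balls. For every urn, the information divergence lies between the values of one explicit function at $(n-1)/N$ and at $n/N$. This function is a weighted sum of divergences of binomial distributions from Poisson distributions. A refinement gives a formula whose relative error tends to zero as $N\to\infty$, uniformly over all urns with at least two colors and all $2\le n\le N$. This extends the limit theorem of Harremo\"es and Mat\'u\v{s}, which assumes a fixed number of colors with proportions bounded away from zero. For every limiting sampling fraction in $(0,1)$ we also find the asymptotically best upper and lower bounds that depend on the composition only through the number of colors.
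\end{abstract}

\section{Introduction}

An urn contains $N$ balls of $C\ge2$ colors. There are $k_{c}\ge1$ balls of color $c$, and we put $p_{c}=k_{c}/N$. Let $U_{n}$ be the vector of color counts in $n$ draws without replacement, and let $V_{n}$ be the same vector for draws with replacement. Their distributions are multivariate hypergeometric and multinomial:
\[
\Pr(U_{n}=h)=\binom{N}{n}^{-1}\prod_{c}\binom{k_{c}}{h_{c}},\qquad
\Pr(V_{n}=h)=n!\prod_{c}\frac{p_{c}^{h_{c}}}{h_{c}!}.
\]
We study the information divergence $\Dn$ of the first distribution from the second.

Stam \cite{Stam} showed that
\begin{equation}
\Dn\le(C-1)\frac{n(n-1)}{2(N-1)(N-n+1)},\label{eq:Stam}
\end{equation}
and that this has the right order when $n/N$ is small. Mat\'u\v{s} \cite{Matus} gave bounds in terms of the composition of the urn and studied large urns whose proportions stabilize. Harremo\"es and Mat\'u\v{s} \cite[Theorem 5.1]{HM} proved that
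\begin{equation}
\Dn\to(C-1)\,d_{\infty}(t),\qquad d_{\infty}(t)=\frac{-\ln(1-t)-t}{2},\label{eq:HM}
\end{equation}
if $N\to\infty$, $n/N\to t$, the number $C$ is fixed and all $p_{c}$ are bounded away from zero. Their upper bound for arbitrary urns tends to twice this limit, and they left open the problem of finding simple upper bounds that are asymptotically tight.

The closest later work is by Johnson, Gavalakis and Kontoyiannis \cite{JGK}; see also the survey \cite{GJK}. For $n\le N/2$ they proved an upper bound involving $\sum p_{c}^{-1}$ and $\sum p_{c}^{-3}$, which is tight under the hypotheses of (\ref{eq:HM}). They gave a second upper bound for two colors, designed for the case where one color is rare. They also observed that the urn $(1,N-1)$ has a limit different from (\ref{eq:HM}). Recently Han and Niles-Weed \cite{HNW} obtained a bound of Stam's order for the $\chi^{2}$-divergence, up to a universal constant, when $n\sqrt{C}/N$ is small.

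In this paper we give bounds that are asymptotically tight for all urns and all sample sizes. Define
\[
d_{k}(t)=D\left(bin(k,t)\Vert Po(kt)\right),\qquad
\Lambda(t)=\sum_{c=1}^{C}(1-p_{c})\,d_{k_{c}}(t).
\]
We prove that for every urn and all $1\le n\le N$,
\begin{equation}
\Lambda\left(\frac{n-1}{N}\right)\le\Dn\le\Lambda\left(\frac{n}{N}\right).\label{eq:main}
\end{equation}
Thus the divergences interlace the values of $\Lambda$ at the multiples of $1/N$. Theorems \ref{thm:lower} and \ref{thm:upper} are slightly stronger than (\ref{eq:main}), and they imply that
\begin{equation}
\Dn=(1+o(1))\,\frac{n}{n-1}\,\Lambda\left(\frac{n-1}{N}\right)\qquad\text{as }N\to\infty,\label{eq:uniform}
\end{equation}
uniformly in $2\le n\le N$, in $C$ and in the composition (Theorem \ref{thm:asymptotic}). The relative error is $O(1/N)$ if $n/N$ is bounded away from $1$, and it is $O(1/\ln N)$ in all cases. The weights $1-p_{c}$ add up to $C-1$ and $d_{k}\to d_{\infty}$, so (\ref{eq:HM}) is a special case.

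Inequality (\ref{eq:main}) also gives bounds that ignore the composition (Theorem \ref{thm:free}). They are asymptotically optimal for each $C$ and each limiting value of $n/N$ in $(0,1)$. The table compares the limits of the upper bounds, divided by $C-1$.
\begin{center}
\begin{tabular}{c|ccc}
$\lim n/N$ & Stam & Harremo\"es--Mat\'u\v{s} & Theorem \ref{thm:free}\\
\hline
$0.5$ & $0.250$ & $0.193$ & $0.153$\\
$0.9$ & $4.050$ & $1.403$ & $0.827$
\end{tabular}
\end{center}

The function $d_{k}$ has been studied by Harremo\"es and Ruzankin \cite{HR} and by Adell, Lekuona and Yu \cite{ALY}, and their estimates can be inserted in (\ref{eq:main}). We start from Newton series and factorial moments, a technique used for related quantities in \cite{ALY,Cheraghchi,JGK}. The main step is to compare the resulting series by means of the waiting times of a coupon collector. This reduces both bounds to inequalities in which $n$ does not appear.

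By the convexity argument of \cite[Proposition 1.3]{JGK}, the upper bound of Theorem \ref{thm:free} is also a finite de Finetti bound for $n$ terms of an exchangeable sequence of length $N$ with $C$ possible values. We do not claim that it is optimal for that problem.

\section{Expansions of the divergences}

We write $(x)_{i}=x(x-1)\cdots(x-i+1)$. For integers $k\ge1$, $i\ge0$ and for $0\le u\le1$ let
\[
P_{i}(k,u)=\prod_{l=1}^{i}\frac{k-l}{k-l+u}\quad\text{if }i<k,\qquad P_{i}(k,u)=0\quad\text{if }i\ge k.
\]
For $i\ge1$ we define
\[
\gamma_{i}(k)=\frac{k}{i}\int_{0}^{1}\left(1-P_{i}(k,u)\right)\dd u.
\]
The following properties are proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:gamma}
\begin{enumerate}
\item[(a)] If $i\ge k$ then $\gamma_{i}(k)=k/i$. If $i\le k$ then $\frac12\le\gamma_{i}(k)\le\frac{k}{2k-i}$.
\item[(b)] The sequence $i\gamma_{i}(k)$ is non-decreasing in $i$.
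\item[(c)] The sequence $\gamma_{i}(k)$ is non-increasing in $k$ for $k\ge i$. For all $i\ge1$ and $k\ge2$,
\begin{equation}
\frac{\gamma_{i}(k-1)-\gamma_{i}(k)}{i+1}=\frac{\gamma_{i+1}(k)-\gamma_{i}(k)}{k}.\label{eq:rec}
\end{equation}
\item[(d)] We have $\gamma_{1}(k)=\sum_{j\ge0}\frac{k^{-j}}{(j+1)(j+2)}$.
\end{enumerate}
\end{lemma}

Throughout the paper we put
\[
\pi_{i}=\frac{(n)_{i}}{(N)_{i}}\quad(1\le i\le N),\qquad\pi_{N+1}=0,\qquad w_{i}=\pi_{i}-\pi_{i+1}\ge0.
\]

\begin{lemma}\label{lem:expansion}
For $0\le t\le1$ we have
\begin{equation}
d_{k}(t)=\sum_{i=1}^{\infty}\frac{\gamma_{i}(k)}{i+1}\,t^{i+1}.\label{eq:dk}
\end{equation}
Furthermore $\Dn=\sum_{c}(1-p_{c})\,\delta_{k_{c}}$, where for $1\le k<N$
\begin{equation}
\delta_{k}=\sum_{i=1}^{N-1}\frac{a_{i}(k)}{i+1}\,\pi_{i+1},\qquad
a_{i}(k)=\frac{N\gamma_{i}(k)-k\gamma_{i}(N)}{N-k}.\label{eq:delta}
\end{equation}
\end{lemma}

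\begin{proof}
For an integer $j\ge0$ and a real $x>j-1$ we have
\[
\sum_{i=1}^{j}\frac{(j)_{i}}{i\,(x)_{i}}=\sum_{l=0}^{j-1}\frac{1}{x-l}.
\]
Indeed, when $j$ is replaced by $j+1$ the left side increases by
\[
\sum_{i=1}^{j+1}\frac{(j)_{i-1}}{(x)_{i}}
=\frac{1}{x-j}\sum_{i=1}^{j+1}\left(\frac{(j)_{i-1}}{(x)_{i-1}}-\frac{(j)_{i}}{(x)_{i}}\right)=\frac{1}{x-j}.
\]
We take $x=k-1+u$ and integrate over $0<u<1$. For $0\le j<k$ this gives
\begin{equation}
-\ln\left(1-\frac{j}{k}\right)=\sum_{i=1}^{j}\frac{(j)_{i}}{(k-1)_{i}}\left(\frac1i-\frac{\gamma_{i}(k)}{k}\right).\label{eq:newton}
\end{equation}
Let $W(k,h)=\ln\left(k^{h}/(k)_{h}\right)$ for $0\le h\le k$. Summing (\ref{eq:newton}) over $j<h$ we get
\begin{equation}
W(k,h)=\sum_{i=1}^{k-1}\frac{k/i-\gamma_{i}(k)}{i+1}\cdot\frac{(h)_{i+1}}{(k)_{i+1}}.\label{eq:W}
\end{equation}
Note that $k/i-\gamma_{i}(k)=0$ for $i\ge k$.

If $B$ has distribution $bin(k,t)$ then
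\begin{equation}
d_{k}(t)=k\left(t+(1-t)\ln(1-t)\right)-E[W(k,B)].\label{eq:dkW}
\end{equation}
The first term equals $\sum_{i\ge1}\frac{k}{i(i+1)}t^{i+1}$, and $E[(B)_{i}]=(k)_{i}t^{i}$. Hence (\ref{eq:dk}) follows from (\ref{eq:W}).

The logarithm of $\Pr(U_{n}=h)/\Pr(V_{n}=h)$ is $W(N,n)-\sum_{c}W(k_{c},h_{c})$. The count of color $c$ in $U_{n}$ has factorial moments $(k_{c})_{i}\pi_{i}$. Since $\sum_{c}k_{c}=N$, Equation (\ref{eq:W}) gives
\[
\Dn=\sum_{i=1}^{N-1}\frac{\pi_{i+1}}{i+1}\sum_{c=1}^{C}\left(\gamma_{i}(k_{c})-p_{c}\gamma_{i}(N)\right).\qedhere
\]
\end{proof}

If all $\gamma_{i}(k)$ in (\ref{eq:dk}) are replaced by $1/2$ we get $d_{\infty}(t)$. By Lemma \ref{lem:gamma}(a) we have $|\gamma_{i}(k)-\frac12|\le\frac{i}{2k}$ for all $i$, so
\begin{equation}
|d_{k}(t)-d_{\infty}(t)|\le\frac{t^{2}}{2k(1-t)},\qquad0\le t<1.\label{eq:dinf}
\end{equation}

To compare (\ref{eq:dk}) with (\ref{eq:delta}) we use the classical fact that the distinct balls in a sample with replacement form a sample without replacement; compare \cite{Hoeffding}. Number the $N$ balls and draw with replacement indefinitely. For $1\le l<N$ let $T_{l}$ be the number of draws that precede the first appearance of the $(l+1)$th distinct ball, and let $T_{N}=\infty$. Then $T_{l}\ge l$.

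\begin{lemma}\label{lem:coupon}
For integers $i\ge1$, $0\le j<N$ and $1\le L\le N$ we have
\begin{align}
(n/N)^{i}&=\sum_{l=1}^{N}w_{l}\Pr(T_{l}\ge i),\label{eq:c1}\\
(j/N)^{i}&=\sum_{l=1}^{N-1}\frac{(j)_{l}}{(N-1)_{l}}\Pr(T_{l}=i),\label{eq:c2}\\
E\left[1/T_{L}\right]&=\frac1L-\frac{\gamma_{L}(N)}{N}.\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
Let $O_{i}$ be the number of distinct balls in the first $i$ draws. For $0\le j\le N$, the probability that all these draws belong to a given set of $j$ balls is
\[
(j/N)^{i}=\sum_{l=1}^{N}\frac{(j)_{l}}{(N)_{l}}\Pr(O_{i}=l).
\]
We have $O_{i}\le l$ if and only if $T_{l}\ge i$, so summation by parts with $j=n$ gives (\ref{eq:c1}). Equation (\ref{eq:c2}) follows from $\Pr(T_{l}=i)=\frac{N-l}{N}\Pr(O_{i}=l)$. Dividing (\ref{eq:c2}) by $i$ and summing over $i$ we get
\[
-\ln\left(1-\frac jN\right)=\sum_{l=1}^{j}\frac{(j)_{l}}{(N-1)_{l}}E\left[1/T_{l}\right],\qquad1\le j<N.
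\]
This triangular system has a unique solution, so (\ref{eq:newton}) with $k=N$ proves (\ref{eq:c3}) for $L<N$. For $L=N$ both sides vanish.
\end{proof}

\section{Lower bound for an arbitrary urn}

The factor in the next theorem is at least $1$, so the theorem implies the first inequality in (\ref{eq:main}). For $n=1$ that inequality is trivial.

\begin{theorem}\label{thm:lower}
For every urn and all $2\le n\le N$,
\[
\Dn\ge\frac{n(N-1)}{(n-1)N}\,\Lambda\left(\frac{n-1}{N}\right).
\]
\end{theorem}

\begin{proof}
Fix $1\le k<N$ and put $f_{i}=\gamma_{i}(k)/(i+1)$ and $\omega=1-1/N$. From (\ref{eq:dk}) and (\ref{eq:c2}) with $j=n-1$ we get
\[
\frac{n}{n-1}\,d_{k}\left(\frac{n-1}{N}\right)=\frac nN\sum_{i\ge1}f_{i}\left(\frac{n-1}{N}\right)^{i}=\sum_{l=1}^{N-1}\pi_{l+1}E[f_{T_{l}}].
\]
We will prove that
\begin{equation}
\sum_{l=1}^{L}\left(\frac{a_{l}(k)}{l+1}-\omega E[f_{T_{l}}]\right)\ge0,\qquad1\le L<N.\label{eq:partial}
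\end{equation}
Multiplying (\ref{eq:partial}) by $w_{L+1}$ and summing over $L$ gives $\delta_{k}\ge\omega\frac{n}{n-1}d_{k}(\frac{n-1}{N})$. The theorem then follows from Lemma \ref{lem:expansion}.

First let $L\le k$. For $l\le L$, Lemma \ref{lem:gamma}(c) gives $a_{l}(k)\ge\gamma_{l}(k)$. Put $\rho_{i}=\sum_{l=1}^{L}\Pr(T_{l}=i)$. If $i\le L$ then $\rho_{i}$ is the probability that draw $i+1$ differs from all earlier draws, so $\rho_{i}=\omega^{i}$. Since $\sum_{i}\rho_{i}=L$, we have $\sum_{i>L}\rho_{i}=\sum_{i=1}^{L}(1-\omega^{i})$. By Lemma \ref{lem:gamma}(a) we have $f_{i}\ge\frac{1}{2(i+1)}$ for $i\le L$ and $f_{i}\le\frac{1}{L+2}$ for $i>L$. Therefore the left side of (\ref{eq:partial}) is at least
\[
\sum_{i=1}^{L}(1-\omega^{i+1})f_{i}-\omega\sum_{i>L}\rho_{i}f_{i}
\ge\sum_{i=1}^{L}\left(\frac{1-\omega^{i+1}}{2(i+1)}-\frac{\omega-\omega^{i+1}}{L+2}\right).
\]
Let $v_{i}=(1-\omega^{i+1})/(i+1)$, so that $Nv_{i}$ is the average of $1,\omega,\dots,\omega^{i}$. Then $v_{i}$ is decreasing and $\omega-\omega^{i+1}\le iv_{i}$. By Chebyshev's sum inequality the last sum is at least
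\[
\sum_{i=1}^{L}v_{i}\left(\frac12-\frac{i}{L+2}\right)\ge\left(\frac12-\frac{L+1}{2(L+2)}\right)\sum_{i=1}^{L}v_{i}\ge0.
\]

For $L>k$ it remains to show that each term of (\ref{eq:partial}) with $l>k$ is non-negative. For such $l$, Equation (\ref{eq:c3}) and $T_{l}\ge l$ give
\[
\frac{a_{l}(k)}{l+1}=\frac{N}{N-k}\,E\left[\frac{k}{T_{l}(l+1)}\right]\ge E\left[\frac{k}{T_{l}(T_{l}+1)}\right]=E[f_{T_{l}}].\qedhere
\]
\end{proof}

\section{Upper bound for an arbitrary urn}

For the upper bound we must control the excess of $a_{i}(k)$ over $\gamma_{i}(k)$. The next lemma does this for partial sums. Its proof is in Appendix \ref{app:B}.

\begin{lemma}\label{lem:excess}
For $1\le k<N$ and $2\le L\le N$,
\[
\sum_{i=1}^{L-1}\frac{\gamma_{i}(k)-\gamma_{i}(N)}{i+1}\le\frac{L\gamma_{L}(k)}{2}\left(\frac1k-\frac1N\right).
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
For every urn and all $1\le n\le N$,
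\[
\Dn\le\Lambda\left(\frac nN\right)-\frac{n(N-n)}{N-1}\,\Lambda\left(\frac1N\right).
\]
\end{theorem}

\begin{proof}
Again we fix $1\le k<N$ and put $f_{i}=\gamma_{i}(k)/(i+1)$. By (\ref{eq:dk}), (\ref{eq:delta}) and (\ref{eq:c1}),
\[
d_{k}\left(\frac nN\right)-\delta_{k}=\sum_{L=1}^{N}w_{L}G_{L},\qquad
G_{L}=E\Bigg[\sum_{1\le i<T_{L}}f_{i}\Bigg]-\sum_{i=1}^{L-1}\frac{a_{i}(k)}{i+1}.
\]
Let $L\ge2$. By Lemma \ref{lem:gamma}(b) and Equation (\ref{eq:c3}),
\[
E\Bigg[\sum_{L\le i<T_{L}}f_{i}\Bigg]\ge L\gamma_{L}(k)\,E\left[\frac1L-\frac{1}{T_{L}}\right]
=\frac{L\gamma_{L}(k)\gamma_{L}(N)}{N}\ge\frac{L\gamma_{L}(k)}{2N}.
\]
On the other hand, Lemma \ref{lem:excess} gives
\[
\sum_{i=1}^{L-1}\left(\frac{a_{i}(k)}{i+1}-f_{i}\right)=\frac{k}{N-k}\sum_{i=1}^{L-1}\frac{\gamma_{i}(k)-\gamma_{i}(N)}{i+1}\le\frac{L\gamma_{L}(k)}{2N}.
\]
Hence $G_{L}\ge0$. For $L=1$ we have $\Pr(T_{1}>i)=N^{-i}$, so $G_{1}=Nd_{k}(1/N)$. Since $w_{1}=\frac{n(N-n)}{N(N-1)}$, we obtain
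\[
\delta_{k}\le d_{k}\left(\frac nN\right)-\frac{n(N-n)}{N-1}\,d_{k}\left(\frac1N\right).
\]
We take $k=k_{c}$, multiply by $1-p_{c}$ and sum over the colors.
\end{proof}

\section{Bounds that do not depend on the composition}

By (\ref{eq:main}), extremal problems for urns reduce to extremal problems for the sequence $k\mapsto d_{k}(t)$. We show that this sequence is unimodal. The last step of the proof is the usual variation diminishing argument \cite{Karlin}.

\begin{lemma}\label{lem:unimodal}
For each $0<t<1$ there is a smallest integer $k(t)\ge1$ with $d_{k(t)}(t)\ge d_{k(t)+1}(t)$, and $d_{k}(t)>d_{k+1}(t)$ for all $k>k(t)$.
\end{lemma}

\begin{proof}
Put $r=1-t$ and
\[
g(x)=\int_{0}^{1}\frac{1-(1-x)^{u}}{x}\dd u\quad(0<x\le1),\qquad g(x)=\frac1x\quad(x\ge1).
\]
The function $g$ is continuous, and on $(0,1)$ it is a power series with positive coefficients. Let $k\ge2$. For $1\le i<k$ the beta integral gives
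\[
P_{i}(k,u)=i\binom{k-1}{i}\int_{0}^{1}x^{i-1}(1-x)^{k-1-i+u}\dd x,
\]
and therefore
\begin{equation}
\gamma_{i}(k)=k\binom{k-1}{i}\int_{0}^{1}g(x)\,x^{i}(1-x)^{k-1-i}\dd x.\label{eq:beta}
\end{equation}
We also have $\sum_{i\ge k}t^{i}/i=\int_{1}^{1/r}g(x)(1-rx)^{k-1}\dd x$. By the binomial theorem,
\[
\frac1k\sum_{i\ge1}\gamma_{i}(k)t^{i}=\int_{0}^{1/r}g(x)(1-rx)^{k-1}\dd x-\int_{0}^{1}g(x)(1-x)^{k-1}\dd x.
\]
Integration by parts in (\ref{eq:beta}) gives $\gamma_{1}(k)/k=\int_{0}^{1}(zg(z))'(1-z)^{k-1}\dd z$. Now (\ref{eq:rec}) and (\ref{eq:dk}) yield
\[
d_{k-1}(t)-d_{k}(t)=\frac rk\sum_{i\ge1}\gamma_{i}(k)t^{i}-\frac tk\gamma_{1}(k)=\int_{0}^{1}F(z)(1-z)^{k-1}\dd z,
\]
where $F(z)=g(z/r)-g(z)-tzg'(z)$ is integrable on $(0,1)$.

For $0<z\le r$ convexity gives $g(z/r)-g(z)\ge\frac trzg'(z)$, so $F(z)>0$. On $[r,1)$ the function $F(z)=r/z-g(z)-tzg'(z)$ is strictly decreasing, and it is negative near $1$. Thus $F$ changes sign exactly once, at a point $z_{0}\in(r,1)$. It follows that
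\[
\frac{d_{k}(t)-d_{k+1}(t)}{(1-z_{0})^{k}}=\int_{0}^{1}F(z)\left(\frac{1-z}{1-z_{0}}\right)^{k}\dd z
\]
is strictly increasing in $k\ge1$ and tends to $+\infty$.
\end{proof}

By (\ref{eq:dkW}) we have
\[
d_{1}(t)=t+(1-t)\ln(1-t),\qquad d_{2}(t)=2d_{1}(t)-t^{2}\ln2.
\]
The ratio $d_{1}(t)/t^{2}$ increases from $1/2$ to $1$. Hence $k(t)=1$ if and only if $t\le t_{1}$, where $t_{1}\approx0.7035$ is the root of $d_{1}(t)=t^{2}\ln2$ in $(0,1)$. Beyond this point a color with a single ball is no longer the worst case. For instance, direct evaluation gives $k(0.9)=5$.

\begin{theorem}\label{thm:free}
Let $1\le n<N$, $q=n/N$ and $s=(n-1)/N$. Every urn with $C$ colors satisfies
\[
\min\left\{d_{1}(s),d_{\infty}(s)\right\}\le\frac{\Dn}{C-1}\le\max_{k\ge1}d_{k}(q).
\]
The maximum is attained at $k=k(q)$ and is at most $d_{\infty}(q)+q^{2}/2$. If $q\le t_{1}$ it equals $q+(1-q)\ln(1-q)$.
\end{theorem}

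\begin{proof}
The number $\Lambda(t)/(C-1)$ is an average of values $d_{k}(t)$. By Lemma \ref{lem:unimodal} and (\ref{eq:dinf}), for $0<t<1$ these values have maximum $d_{k(t)}(t)$ and infimum $\min\{d_{1}(t),d_{\infty}(t)\}$. At $t=0$ they all vanish. The two bounds now follow from (\ref{eq:main}).

Letting $N\to\infty$ in Lemma \ref{lem:excess} and using $L\gamma_{L}(k)\le k$, we see that all partial sums of $\sum_{i}(\gamma_{i}(k)-\frac12)/(i+1)$ are at most $1/2$. Summation by parts in (\ref{eq:dk}) then gives $d_{k}(t)-d_{\infty}(t)\le t^{2}/2$ for all $t<1$.
\end{proof}

\begin{remark}
The term $d_{1}$ in the minimum cannot be omitted. As noted in \cite{JGK}, $d_{1}(t)>d_{\infty}(t)$ for $0<t<t_{2}\approx0.8834$, and the inequality is reversed for $t>t_{2}$. In particular the lower bound stated for all $n\le N$ in \cite[Theorem 4.4]{HM} needs a restriction. For the urn $(1,N-1)$ and $n=N$ it has the value $(\ln N-1)/2$, whereas the divergence is $-(N-1)\ln(1-1/N)<1$. The argument there does not take into account that a color may be exhausted. The limit (\ref{eq:HM}) is not affected.
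\end{remark}

\section{Asymptotic results}

We now show that the bounds of Theorems \ref{thm:lower} and \ref{thm:upper} are asymptotically equal, with no assumption on the urn.

\begin{theorem}\label{thm:asymptotic}
Let $2\le n\le N$ and $M=N-n+1$. For every urn with at least two colors,
\[
1-\frac1N\le\frac{\Dn}{\frac{n}{n-1}\,\Lambda\left(\frac{n-1}{N}\right)}\le1+\frac{48}{M\ln(\e N/M)}\le1+\frac{48}{\ln(\e N)}.
\]
In particular (\ref{eq:uniform}) holds uniformly in $n$, $C$ and $k_{1},\dots,k_{C}$.
\end{theorem}

\begin{proof}
The first inequality is Theorem \ref{thm:lower}. The last one holds because $M\ln(\e N/M)$ increases on $1\le M\le N$.

For the middle inequality put $q=n/N$, $s=(n-1)/N$ and
\[
x_{i}=\frac{qs^{i}}{i+1}\quad(i\ge1),\qquad z_{1}=\frac{qs}{2(N-1)},\qquad z_{i}=\frac{q(q^{i}-s^{i})}{i+1}\quad(i\ge2).
\]
Then $\frac{n}{n-1}d_{k}(s)=\sum_{i}\gamma_{i}(k)x_{i}$. Keeping only the first term in the series for $d_{k}(1/N)$, we also get
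\[
d_{k}(q)-\frac{n(N-n)}{N-1}\,d_{k}\left(\frac1N\right)\le\sum_{i}\gamma_{i}(k)(x_{i}+z_{i}).
\]
By Theorem \ref{thm:upper} it is therefore enough to show, for each $k<N$, that
\[
R:=\frac{\sum_{i}\gamma_{i}(k)z_{i}}{\sum_{i}\gamma_{i}(k)x_{i}}\le\frac{48}{M\ln(\e N/M)}.
\]

Let $\sigma_{i}(k)=\min\{1,k/i\}$. Lemma \ref{lem:gamma}(a) gives $\sigma_{i}(k)/2\le\gamma_{i}(k)\le\sigma_{i}(k)$. The ratio $z_{i}/x_{i}$ equals $\frac{1}{N-1}$ for $i=1$ and $(\frac{n}{n-1})^{i}-1$ for $i\ge2$, so it is increasing. The sequences $\sigma_{i}(k)/\sigma_{i}(N)$ and $\sigma_{i}(N)$ are non-increasing in $i$. Two applications of the weighted Chebyshev sum inequality give
\begin{equation}
\frac R2\le\frac{\sum_{i}\sigma_{i}(k)z_{i}}{\sum_{i}\sigma_{i}(k)x_{i}}\le\frac{\sum_{i}\sigma_{i}(N)z_{i}}{\sum_{i}\sigma_{i}(N)x_{i}}\le\frac{\sum_{i}z_{i}}{\sum_{i}x_{i}}.\label{eq:cheb}
\end{equation}
We also note that $z_{1}\le q^{2}/(2N)$ and that $z_{i}\le q^{i}/N$ for $i\ge2$.

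If $n<N$ then $N-n\ge M/2$ and $q\le2s$, so
\[
\sum_{i}z_{i}\le\frac{q^{2}}{2N}+\frac{q^{2}}{N-n}\le\frac{5qs}{M}.
\]
Since $1-s=M/N$, we have
\[
\sum_{i}x_{i}=qs\Bigg(\frac12+\sum_{j\ge1}\frac{s^{j}}{j+2}\Bigg)\ge\frac{qs}{3}\ln\frac{\e N}{M}.
\]
Thus $R\le30/(M\ln(\e N/M))$.

If $n=N$ then $q=M=1$, and we use the quotient with weights $\sigma_{i}(N)$ in (\ref{eq:cheb}). Its numerator is at most $1+\sum_{i>N}\frac{N}{i(i+1)}\le2$. Since $s^{N}\ge1/4$, its denominator is at least $\frac14\sum_{i=1}^{N}\frac{1}{i+1}\ge\frac{1}{12}\ln(\e N)$. Thus $R\le48/\ln(\e N)$.
\end{proof}

The first part of the following corollary extends the range of (\ref{eq:HM}). The second part gives all possible limits for a fixed number of colors and a limiting sampling fraction in $(0,1)$.

\begin{corollary}\label{cor:limits}
Consider a sequence of urns and sample sizes with $N\to\infty$ and $2\le n\le N$.
\begin{enumerate}
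\item[(a)] Let $C$ vary freely. If $\frac{1}{C(N-n+1)}\sum_{c}\frac{1}{p_{c}}\to0$ then
\[
\Dn=(1+o(1))\,(C-1)\,\frac{n}{n-1}\,d_{\infty}\left(\frac{n-1}{N}\right).
\]
\item[(b)] Let $C$ be fixed, let $n/N\to t\in(0,1)$ and let $k_{1}\le\dots\le k_{C}$. If $k_{c}\to\kappa_{c}\in\{1,2,\dots,\infty\}$ for each $c<C$ then
\[
\Dn\to\sum_{c=1}^{C-1}d_{\kappa_{c}}(t).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $s=(n-1)/N$ and $M=N-n+1$. From (\ref{eq:dinf}) and $d_{\infty}(s)\ge s^{2}/4$ we get
\[
\left|\frac{\Lambda(s)}{(C-1)d_{\infty}(s)}-1\right|\le\frac{2}{(C-1)M}\sum_{c=1}^{C}\frac{1}{p_{c}},
\]
so (a) follows from Theorem \ref{thm:asymptotic}.

In (b) we have $k_{C}\to\kappa_{C}=\infty$. By continuity and (\ref{eq:dinf}), $d_{k_{c}}(s)\to d_{\kappa_{c}}(t)$ for every $c$. Each color with finite $\kappa_{c}$ has weight $1-p_{c}\to1$. The total weight of the other colors tends to their number minus one. Theorem \ref{thm:asymptotic} now gives the limit.
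\end{proof}

Taking $\kappa_{1}=\dots=\kappa_{C-1}$ equal to $k(t)$, to $1$ or to $\infty$, we see that both bounds of Theorem \ref{thm:free} are attained in the limit, for every $C\ge2$ and every $t\in(0,1)$. Finally, if $0<t<t_{2}$ then Lemma \ref{lem:unimodal} shows that $d_{k}(t)>d_{\infty}(t)$ for all finite $k$. Applying Corollary \ref{cor:limits}(b) along subsequences, we conclude that for such $t$ and fixed $C$ the limit (\ref{eq:HM}) holds if and only if $\min_{c}k_{c}\to\infty$.

\appendix

\section{Bounding the coefficients}\label{app:A}

We prove Lemma \ref{lem:gamma}. Where $k$ and $u$ are fixed we write $P_{i}=P_{i}(k,u)$.

(a) The case $i\ge k$ follows from the definition. For $i<k$ the function $u\mapsto P_{i}$ is log-convex, and $1/P_{i}$ is a polynomial in $u$ with positive coefficients, so both are convex. Moreover $P_{i}(k,0)=1$ and $P_{i}(k,1)=(k-i)/k$. By Jensen's inequality and by bounding each function by its chord,
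\[
\frac{2(k-i)}{2k-i}\le\left(\int_{0}^{1}\frac{\mathrm{d}u}{P_{i}}\right)^{-1}\le\int_{0}^{1}P_{i}\dd u\le1-\frac{i}{2k}.
\]
This gives both bounds on $\gamma_{i}(k)$.

(b) This holds because $P_{i}$ is non-increasing in $i$.

(c) For all $i\ge1$ and $k\ge2$ the definition gives
\begin{align*}
(k-1+u)P_{i+1}(k,u)&=(k-1)P_{i}(k-1,u),\\
(k-1-i+u)P_{i+1}(k,u)&=(k-1-i)P_{i}(k,u).
\end{align*}
By subtraction,
\[
iP_{i+1}(k,u)+(k-1-i)P_{i}(k,u)=(k-1)P_{i}(k-1,u).
\]
The same identity holds with $1-P$ in place of $P$. We integrate it over $u$ and divide by $i$ to get
\[
\frac{i+1}{k}\gamma_{i+1}(k)+\frac{k-1-i}{k}\gamma_{i}(k)=\gamma_{i}(k-1),
\]
which is (\ref{eq:rec}). Next, for $1\le i<k$ and $0<u\le1$,
\[
\frac{P_{i}-P_{i+1}}{P_{i-1}-P_{i}}=\frac{k-i}{k-i-1+u}\ge1.
\]
Thus $1-P_{i}$ is convex in $i$ on $\{0,\dots,k\}$ and vanishes at $i=0$. Hence $\gamma_{i+1}(k)\ge\gamma_{i}(k)$ for $i<k$, and (\ref{eq:rec}) gives $\gamma_{i}(k-1)\ge\gamma_{i}(k)$ for these $i$.

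(d) We have $\gamma_{1}(k)=\int_{0}^{1}\frac{u}{1-(1-u)/k}\dd u$. Expand the integrand in a geometric series and integrate term by term.

\section{Proof of Lemma \ref{lem:excess}}\label{app:B}

Denote the sum in the lemma by $S$. Summing (\ref{eq:rec}) over both indices gives
\[
S=\sum_{K=k+1}^{N}\frac{\gamma_{L}(K)-\gamma_{1}(K)}{K}.
\]

First let $L\le k$. For $K>k$, parts (a) and (c) of Lemma \ref{lem:gamma} give
\[
\gamma_{L}(K)-\gamma_{1}(K)\le\gamma_{L}(K)-\frac12\le\frac{L\gamma_{L}(K)}{2K}\le\frac{L\gamma_{L}(k)}{2K}.
\]
The claim follows because $\sum_{K=k+1}^{N}K^{-2}\le1/k-1/N$.

For $L>k$ we have $L\gamma_{L}(k)=k$, and we must show that $2S\le1-k/N$. If $L=N$ this holds because each term of $S$ is at most $\frac1N-\frac{1}{2K}\le\frac{1}{2N}$.

Finally let $k<L<N$, and put $x=2k+1$ and $y=2N+1$. By Lemma \ref{lem:gamma}(a) and the convexity of $K\mapsto2/(2K-L)$,
\begin{equation}
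\sum_{K=k+1}^{N}\frac{2\gamma_{L}(K)}{K}\le\frac{2(L-k)}{L}+\int_{L+1/2}^{N+1/2}\frac{2\dd K}{2K-L}
=2-\frac{2k}{L}+\ln\frac{y-L}{L+1}.\label{eq:B1}
\end{equation}
We compare Lemma \ref{lem:gamma}(d) term by term with the series
\[
\ln\frac{2K+1}{2K-1}=\sum_{j=0,2,4,\dots}\frac{K^{-j-1}}{(j+1)2^{j}}
\]
and find that
\[
\frac{2\gamma_{1}(K)}{K}\ge\ln\frac{2K+1}{2K-1}+\frac{1}{3K^{2}}.
\]
The range $k<K\le N$ contains both $L$ and $L+1$, and
\[
\frac{1}{3L^{2}}+\frac{1}{3(L+1)^{2}}\ge\frac{2}{3L(L+1)}\ge\frac{1}{L(2L+1)}\ge\frac1L-\ln\frac{L+1}{L}.
\]
In the last step we used $\ln\frac{L+1}{L}\ge\frac{2}{2L+1}$. Therefore
\begin{equation}
\sum_{K=k+1}^{N}\frac{2\gamma_{1}(K)}{K}\ge\ln\frac yx+\frac1L-\ln\frac{L+1}{L}.\label{eq:B2}
\end{equation}
Subtracting (\ref{eq:B2}) from (\ref{eq:B1}) and using $\ln z\le z-1$, we obtain
\[
2S\le2-\frac xL+\ln\left(\frac xL-\frac xy\right)\le1-\frac xy\le1-\frac kN.
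\]

\end{document}
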